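# Near-optimal Feature Loading for Independently Sampled Neighbor Sums via Multi-level Aggregate Caching

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

GNN training systems such as F²CGT compress node features and keep the hottest ones on the GPU. We determine how much further host-to-GPU traffic can fall when the GPU needs only the sum of each sampled neighborhood. In our model, i.i.d. requests are answered exactly and in order, from a read-only table over a finite field.

Suppose the sampler uses a uniform fixed fan-out or independent coins, and keeps each neighbor with probability at most 1/2. Then, on any graph, one convex program gives the optimal trade-off between cache size and traffic, up to absolute constant factors in both. The lower bound allows nonlinear coding, adaptive reads, arbitrary replacement and knowledge of all future requests. A multi-level cache of partial sums attains it.

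For regular graphs with uniformly chosen centers, fan-out $k$ and cache fraction $\mu$, we obtain exact leading terms as $\mu\to0$ and $k\mu\to\infty$. Caches of plain feature rows load $(1-o(1))k$ rows per request, even under Belady's policy. The optimum over all row widths is $(1+o(1))/\mu$ for static caches and $(1+o(1))/(2\mu)$ in general. Our static construction needs very wide rows.

## 1 INTRODUCTION

Training a Graph Neural Network (GNN) on a large graph repeatedly samples neighborhoods and moves their feature vectors to a GPU. This transfer often dominates the training time.

The usual remedy is a cache. PaGraph [13] and GNNLab [19] pin frequently used vectors. Ginex [17] samples ahead and applies Belady's policy [3], which is optimal among caches of individual vectors. Ma et al. [14] add compression in their system F²CGT and select compressed vectors by *hotness*, that is, by access frequency. They also fuse decompression with aggregation.

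This fusion exploits the fact that a mean aggregator never needs the neighbors' vectors separately. The cache could therefore hold any function of the features that helps to produce sums. The guarantees of hotness ranking and of Belady's policy say nothing about such caches.

In this paper, we find the limit for all of them. We keep the compressed features and the sampler fixed, and study i.i.d. requests for exact finite-field sums, served in order from a read-only table. Our contributions are as follows.

- **A cost model that is tight graph by graph.** For samplers that keep at most half of each neighborhood (Assumption 3.3), a convex program $\Phi$ determines the optimal traffic $T^*$ with a cache of $M$ rows: $\Phi(8M)/800\le T^*(M)\le4\Phi(M/4)$. The lower bound is our main result.
- **A multi-level aggregate cache** that attains the upper bound. With lookahead it works at every row width. Without lookahead it works for sufficiently wide rows.
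- **Exact leading constants on regular graphs** (Table 1). The optimum beats Belady's policy by the unbounded factor $(2+o(1))k\mu$.
- **The scope of hotness ranking.** Samplers with identical hotness can differ in optimal traffic by a factor $\Omega(k)$. However, on regular graphs of large degree with narrow rows, plain caching is asymptotically optimal among static caches with data-independent addresses.

**Table 1: Optimal rows loaded per request on regular graphs, with uniform centers, $k$ at most half the degree, $\mu\to0$ and $k\mu\to\infty$. The optimum is taken over all row widths.**

| Class of schemes | Traffic |
|---|---|
| Plain rows, any replacement policy | $(1-o(1))\,k$ |
| Any static cache content, no lookahead | $(1+o(1))/\mu$ |
| Any content, replacement and lookahead | $(1+o(1))/(2\mu)$ |

These results concern data volume. We make no claim about wall-clock speedups.

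## 2 BACKGROUND AND MOTIVATION

### 2.1 Sampled Aggregation

**Features.** Let $V=\{1,\dots,N\}$, and let $\mathbb F$ be a field with $q$ elements. The host stores the compressed features as a table $X\in\mathbb F^{N\times d}$. An entry is a *word*, $x_i$ is the *row* of node $i$, and $d$ is the *width*.

**Requests.** A request picks a *center* $v$ from a finite set, with probability $\pi_v>0$, and then a random set $Q\subseteq V$ of its neighbors. The answer is $\sum_{i\in Q}x_i$. We write

$$\rho_{vi}=\Pr[i\in Q\mid v],\qquad \rho_v(J)=\sum_{i\in J}\rho_{vi},\qquad h_i=\sum_v\pi_v\rho_{vi}.$$

Thus $h_i$ is the hotness of node $i$. Requests are i.i.d. and independent of $X$. This idealizes the first GNN layer, whose centers are in reality correlated within a mini-batch. Only our lower bounds use independence.

**Integer sums.** Suppose $q$ is prime and words are integer codes in $\{0,\dots,q-1\}$. The integer sum determines the field sum, so all our lower bounds apply to it. If $|Q|\le k$, our constructions also apply, with each stored sum taking $\lceil\log_q(k(q-1)+1)\rceil$ words. This is at most 2 when $q\ge k$, and is 5 for one-bit codes with $k=20$.

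The model therefore covers mean aggregation of one-bit or uniformly quantized features. We do not treat attention, vector quantization or approximate answers.

### 2.2 Cache Schemes

**General schemes.** A scheme with a cache of $M$ rows sees all $n$ requests in advance. Between steps it keeps one of at most $q^{Md}$ states, starting from a fixed state. In step $j$ it adaptively reads words of $X$, outputs the $j$-th answer, and chooses its next state. It must always be correct and cannot write to the host. Computation, scratch space within a step, addresses and request lists are free.

The *traffic* is the expected number of words read, divided by $nd$, for uniformly random $X$. Let $T^*(M)$ be its infimum over all $n$, $d$ and schemes. A buffer that shares rows within a mini-batch counts toward $M$.

**Static schemes.** Here the cache is a fixed function of $X$ with at most $q^{Md}$ values, and each step sees only its own request. Let $T^{\rm st}(M)$ be the infimum of the traffic over all widths and static schemes. Filling the cache costs at most $N$ rows once, so $T^*(M)\le T^{\rm st}(M)$.

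**Row caches.** These hold at most $M$ unmodified rows and must read every requested row that they do not hold. Hotness ranking, LRU and Belady's policy are examples.

### 2.3 Goals and Challenges

Our goal is to determine $T^*(M)$ for a given graph and sampler. The lower bound faces three difficulties.

1. A scheme can choose its reads after seeing the samples, so as to create linear dependencies among the unread parts of the requests.
2. Different nodes are best reread at very different rates, so no single time window captures the optimum.
3. Memory must be charged across all these time scales without losing a factor for each scale.

## 3 AGGREGATION-ORIENTED CACHING

### 3.1 Design Rationale

Suppose a request centered at $v$ receives an accumulator $m_v$ steps before it is due. This uses $\sum_v\pi_vm_v$ rows on average. Suppose also that row $i$ is read once every $1/p_i$ steps and added to every accumulator that needs it. If $p_im_v\ge1$, the request receives $x_i$ in time without a read of its own.

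This suggests a cost model. A *plan* consists of nonnegative numbers $c_i,p_i,m_v$, where $c_i$ is the extent to which row $i$ is pinned. Its *size* is $\sum_ic_i+\sum_v\pi_vm_v$, and its *cost* is

$$\sum_ip_i+\sum_{v,i}\pi_v\rho_{vi}\left(1-c_i-\sqrt{p_im_v}\right)_+ .\tag{1}$$

Let $\Phi(M)$ be the infimum of the cost over plans of size at most $M$. The geometric mean is concave, so this is a convex program. Restricting to $p=m=0$ recovers the hotness ranking that F²CGT applies to rows of equal size.

### 3.2 Caching Methods

**Serving one class.** The first method below is classical blocking [10]. The second is the code of Maddah-Ali and Niesen [15], with their broadcast serving as our cache and their caches serving as our reads.

**Lemma 3.1.** *Fix $H\subseteq V$, an integer $r\ge0$ and a class of centers. With $r$ cached rows, the sums $\sum_{i\in Q\cap H}x_i$ can be supplied at $|H|/(r+1)$ rows per request of the class, in either of two ways:*

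*(a) with lookahead, at every width, with at most $|H|$ extra rows read in total;*

*(b) statically, whenever $d$ is a multiple of a suitable integer.*

*Proof.* (a) When a request of the class has no stored sum, scan $H$. Compute the sums for this request and for the next $r$ requests of the class.

(b) List the possible sets $Q\cap H$ as $Q_1,\dots,Q_K$, padding with empty sets so that $g=K/(r+1)$ is an integer. It suffices to treat $d=\binom Kg$. Index the coordinates by $g$-subsets $S\subseteq[K]$, and put $y_{u,S}=\sum_{i\in Q_u}X_{i,S}$.

For each $(g+1)$-subset $S'$, cache the word $\sum_{u\in S'}y_{u,S'\setminus\{u\}}$. This takes $d(K-g)/(g+1)\le rd$ words.

Request $u$ reads $X_{i,S}$ for all $i\in H$ and $S\ni u$, which is $|H|d/(r+1)$ words. It then knows $y_{u',S}$ for every $u'$ and every $S\ni u$. For $S\not\ni u$, the cached word of $S\cup\{u\}$ equals $y_{u,S}$ plus known terms. ∎

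**Multi-level caching.** We now group centers by how early their accumulators open.

**Proposition 3.2.** *A plan of size $M$ and cost $\varphi$ yields a scheme with $4M$ cached rows and traffic at most $4\varphi$. The scheme may use lookahead at any width, as $n\to\infty$, or be static at a suitable width.*

*Proof.* Pin the rows in $C=\{i:c_i\ge1/4\}$. Give each center with $m_v>0$ the *level* $s\in[2m_v,4m_v)$ that is an integer power of two. Let $\pi(s)$ be the total probability of level $s$. Apply Lemma 3.1 to that level with

$$H_s=\{i\notin C:p_i\ge1/(2s)\},\qquad r_s=\lfloor s\pi(s)\rfloor .$$

Read all remaining requested rows directly. The cache has $|C|+\sum_sr_s\le4M$ rows. The traffic of the levels is at most

$$\sum_s\frac{\pi(s)|H_s|}{r_s+1}\le\sum_s\frac{|H_s|}{s}\le4\sum_ip_i .$$

If center $v$ reads row $i$ directly, then $c_i<1/4$ and $p_im_v<1/4$. The corresponding bracket in (1) exceeds $1/4$. Direct reads therefore cost at most four times the second sum in (1). ∎

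### 3.3 Theoretical Traffic Analysis

**Assumption 3.3 (Sampling at most half).** *Each center $v$ either draws a uniform $k_v$-subset of its neighbors, with $k_v\le\deg(v)/2$, or keeps each neighbor $i$ independently with probability $\rho_{vi}\le1/2$.*

*Remark.* Some randomness is necessary. If every request equals $V$, one cached row removes all traffic, whereas $\Phi(8)$ is of order $N$.

**Theorem 3.4.** *Under Assumption 3.3, for every graph, center distribution, finite field and $M\ge0$,*

$$\frac{\Phi(8M)}{800}\le T^*(M)\le T^{\rm st}(M)\le4\,\Phi(M/4).$$

*Remark.* Any scheme with cache $M$ and traffic $T$ is thus matched by the multi-level cache with $32M$ rows and traffic $3200T$. We have not optimized these constants. If some centers violate Assumption 3.3, the lower bound still holds with their $\rho_{vi}$ set to zero in (1), because Lemma 4.2 below is then trivial for them.

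Proposition 3.2 gives the upper bound. The next section proves the lower bound.

## 4 PROOF OF THE LOWER BOUND

### 4.1 Overview

Fix a scheme with cache $M$ and traffic $T$. Take a two-sided i.i.d. request sequence $(v_j,Q_j)$, and cut it into blocks of length $n$ at a uniformly random offset. Run the scheme afresh on each block, always with the same uniform $X$. A static scheme is simply run on every request.

Choose a coordinate $t\in[d]$ uniformly and independently. We say that *node $i$ is read* when the word $X_{i,t}$ is read. The probability $f_i$ that this happens in a given step is the same for every step, and

$$\sum_if_i\le T.\tag{2}$$

Let $a_j\in\mathbb F^V$ be the indicator vector of $Q_j$, and let $e_i$ be the $i$-th unit vector. Step $j\ge1$ is *fresh* if

$$a_j\notin\operatorname{span}\big(\{a_1,\dots,a_{j-1}\}\cup\{e_i: i\text{ is read in steps }1,\dots,j\}\big),$$

and *stale* otherwise. Let $Z$ be the total number of fresh steps.

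We first show that the cache pays for the fresh steps. We then show that stale steps place little sampling weight on unread nodes. Finally we turn the statistics of the run into a plan.

### 4.2 Fresh Steps

**Lemma 4.1.** $\mathbb EZ\le M$.

*Proof.* Fix the offset, all requests and an integer $L$. View each step as a finite decision tree, completed arbitrarily on outcomes that never occur.

Fix a cache state $y$ and run steps $1,\dots,L$ from $y$ on uniform $X$, whether or not $y$ is the true state. Let $z_j$ be the number of coordinates $t$ for which step $j$ of this run is fresh.

In each step, reveal first the words read and then the true answer. Each revealed word is a linear form in one column of $X$, chosen according to earlier revealed values. Given the history, the columns are therefore independent and uniform on affine subspaces.

After the reads of step $j$, both $z_j$ and the output are determined. The $z_j$ fresh words of the true answer are still independent and uniform, so the output is correct with conditional probability at most $q^{-z_j}$. Hence

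$$\mathbb E_X\big[q^{z_1+\dots+z_L}\,\mathbf 1\{\text{all }L\text{ outputs are correct}\}\big]\le1 .$$

Sum over the at most $q^{Md}$ states $y$. The true run is always correct, so it satisfies $\mathbb E_X\,q^{z_1+\dots+z_L}\le q^{Md}$. Jensen's inequality gives $\mathbb E\sum_jz_j\le Md$. Divide by $d$ and let $L\to\infty$. ∎

### 4.3 Stale Steps

Fix an order on $V$. For a subspace $W\subseteq\mathbb F^V$, let $\operatorname{lead}(W)$ be the set of first nonzero positions of its nonzero vectors. This set has $\dim W$ elements. If $U$ is an initial segment of $V$, then

$$\text{every nonzero vector of the restriction }W|_U\text{ is nonzero somewhere on }\operatorname{lead}(W).\tag{3}$$

Define

$$W^+=W+\operatorname{span}\{e_i:i\in\operatorname{lead}(W)\},\qquad I(W)=\operatorname{lead}(W^+).$$

The set $I(W)$ contains $\operatorname{lead}(W)$, grows with $W$, and has at most $2\dim W$ elements.

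**Lemma 4.2.** *Let $U$ be an initial segment, and let $a$ be the indicator vector of a request with center $v$. Under Assumption 3.3,*

$$\Pr\big[a|_U\in W|_U\big]\le2^{-0.4\,\rho_v(U\setminus I(W))}.$$

*Proof.* Generate the request by first drawing disjoint *groups* and then tossing one fair coin per group.

- For fixed fan-out, draw $2k_v$ distinct neighbors uniformly and pair them. Each coin selects one node of its pair.
- For independent sampling, make each $i$ a singleton group with probability $2\rho_{vi}$. Each coin keeps or drops its node.

Flipping the coin of a group $g$ changes $a$ by $\pm b_g$, where $b_g=e_i-e_{i'}$ for a pair and $b_g=e_i$ for a singleton.

Let $J=U\setminus I(W)$, and let $\nu$ be the number of nodes of $J$ that lie in groups. At least $\nu/2$ groups meet $J$. They fall into two types, and within each type the vectors $b_g|_U$ are linearly independent modulo $W|_U$:

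- *Groups disjoint from $\operatorname{lead}(W)$.* A nontrivial combination is nonzero on $U$ and vanishes on $\operatorname{lead}(W)$. By (3), it is not in $W|_U$.
- *Pairs with one node in $J$ and one in $\operatorname{lead}(W)$.* Suppose a nontrivial combination lay in $W|_U$. Zeroing its entries on $\operatorname{lead}(W)$ would give a nonzero vector of $W^+|_U$ supported on $J$. This contradicts (3) for $W^+$.

One type has at least $\nu/4$ groups. Once the other coins are fixed, at most one outcome of these groups' coins puts $a|_U$ in $W|_U$. The probability in question is therefore at most $\mathbb E\,2^{-\nu/4}$, and

$$\mathbb E\,2^{-\nu/4}\le\exp\big(-2(1-2^{-1/4})\rho_v(J)\big)\le2^{-0.4\rho_v(J)}.$$

For independent sampling, the first inequality follows by factorizing the expectation and using $1-x\le e^{-x}$. For fixed fan-out, we first apply Hoeffding's comparison [9, Theorem 4]. It states that the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. ∎

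The next lemma handles all time scales at once. It lets the scheme choose, with full hindsight, how long each node stays unread.

**Lemma 4.3.** *Let $\mathcal D$ be a fixed finite set of nonnegative integer vectors indexed by $V$. Let $D$ be a random element of $\mathcal D$ such that no node $i$ is read in steps $1,\dots,D_i$. Then there is a random set $I$ with $|I|\le2Z$ and*

$$\mathbb E\sum_{i\notin I}\ \sum_{\substack{1\le j\le D_i\\ j\text{ stale}}}\rho_{v_ji}\ \le\ 5\,(\log_2|\mathcal D|+M).$$

*Proof.* First fix $u\in\mathcal D$. Order the nodes by decreasing $u_i$, so that the sets $U_j=\{i:u_i\ge j\}$ are shrinking initial segments.

Start with $W_0=\{0\}$. Call step $j$ *new* if $a_j|_{U_j}\notin W_{j-1}|_{U_j}$. Put $W_j=W_{j-1}+\operatorname{span}(a_j)$ in that case, and $W_j=W_{j-1}$ otherwise. Define

$$\sigma_j=\rho_{v_j}\big(U_j\setminus I(W_{j-1})\big),\qquad S(u)=\sum_{j\text{ not new}}\sigma_j,$$

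and let $z(u)$ be the number of new steps. These quantities depend only on $u$ and the requests.

Given requests $1,\dots,j-1$ and the center $v_j$, let $x$ be the probability that step $j$ is not new. Lemma 4.2 gives $x\le2^{-0.4\sigma_j}$, so

$$x\,2^{\sigma_j/5}+\frac{1-x}{2}\le\sqrt x+\frac{1-x}{2}\le1 .$$

Applying this step by step gives $\mathbb E\,2^{S(u)/5-z(u)}\le1$. Summing over $u$ gives $\mathbb E\,2^{S(D)/5-z(D)}\le|\mathcal D|$. By Jensen's inequality,

$$\mathbb ES(D)\le5\big(\log_2|\mathcal D|+\mathbb Ez(D)\big).$$

Now take $u=D$. No node of $U_j$ is read in steps $1,\dots,j$. Since the sets $U_j$ shrink, every $a_{j'}|_{U_j}$ with $1\le j'<j$ lies in $W_{j-1}|_{U_j}$. A stale step is therefore not new, and $z(D)\le Z$.

Let $I=I(W)$ for the final subspace $W$. Then $|I|\le2Z$, and $I$ contains every $I(W_{j-1})$. The double sum in the lemma is thus at most $S(D)$. Lemma 4.1 completes the proof. ∎

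### 4.4 Extracting a Plan

**Centers.** Set

$$m_v=\sum_{j\ge1}\Pr[\text{step }j\text{ is fresh}\mid v_j=v].$$

Then $\sum_v\pi_vm_v=\mathbb EZ\le M$.

**Deadlines.** Nodes of hotness zero receive $c_i=p_i=0$ and play no further role. For every other node, define

$$g_i(L)=\sum_{v:\ m_v\le L/16}\pi_v\rho_{vi}.$$

Let $L_i$ be the least positive integer with $\lambda_i:=L_i\,g_i(L_i)\ge80$. It exists because $g_i(L)=h_i$ for large $L$. Since $g_i\le1/2$, we have $L_i\ge160$.

Let $B=\{i:f_iL_i\le1/8\}$ be the set of nodes that are rarely read by their deadlines.

**The set $B$ is small.** For $i\in B$, consider

$$w_i=\sum_{j=1}^{L_i}\rho_{v_ji}\,\mathbf 1\{m_{v_j}\le L_i/16\}.$$

We bound three unfavorable events.

1. The terms are independent and lie in $[0,1/2]$, so $w_i$ has mean $\lambda_i$ and variance at most $\lambda_i/2$. By Chebyshev's inequality, $\Pr[w_i<\lambda_i/2]\le1/40$.
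2. The part of $w_i$ from fresh steps has mean at most $\sum_{v:m_v\le L_i/16}\pi_v\rho_{vi}m_v\le\lambda_i/16$. It exceeds $\lambda_i/4$ with probability at most $1/4$.
3. Node $i$ is read in steps $1,\dots,L_i$ with probability at most $f_iL_i\le1/8$.

With probability at least $3/5$, none of these occurs. Node $i$ is then unread through step $L_i$, and stale steps contribute at least $\lambda_i/4\ge20$ to $w_i$.

Put $D_i=L_i$ if $i\in B$ and $i$ is unread through step $L_i$, and put $D_i=0$ otherwise. This vector takes at most $2^{|B|}$ values. The set $I$ of Lemma 4.3 has expected size at most $2M$, so that lemma gives

$$20\left(\tfrac35|B|-2M\right)\le5(|B|+M).$$

Hence $|B|\le7M$.

**The plan.** For $i\in B$, set $c_i=1$ and $p_i=0$. For $i\notin B$, set $c_i=0$ and $p_i=16/(L_i-1)$. The size is at most $8M$, and nodes in $B$ cost nothing.

For $i\notin B$, the bracket in (1) vanishes unless $m_v\le(L_i-1)/16$. By the minimality of $L_i$, node $i$ costs at most

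$$p_i+g_i(L_i-1)\le\frac{96}{L_i-1}\le\frac{100}{L_i}\le800f_i .$$

Summing and using (2) gives $\Phi(8M)\le800T$. This proves Theorem 3.4. ∎

## 5 ANALYTICAL EVALUATION

### 5.1 Regular Graphs

A *regular instance* is an undirected $\Delta$-regular graph on $V$, with a uniformly random center and fixed fan-out $k\le\Delta/2$. Here $h_i=k/N$ and $\rho_v(V)=k$. Write $\mu=M/N$.

**Theorem 5.1.** *Along any sequence of regular instances with $\mu\to0$ and $k\mu\to\infty$, every row cache has traffic at least $(1-2\sqrt\mu)k$, while*

$$T^{\rm st}(M)=\frac{1+o(1)}{\mu},\qquad T^*(M)=\frac{1+o(1)}{2\mu}.$$

*At every fixed width $d$, a lookahead scheme attains $(1+o(1))\frac{d+1}{2d\mu}$.*

*Remark.* At a fixed byte budget, compressing by a further factor $R$ shortens rows by $R$ and multiplies $\mu$ by $R$. Within the range of the theorem, a row cache then moves about $R$ times fewer bytes. An optimal scheme moves about $R^2$ times fewer.

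*Proof.* Note that $M\ge k\mu\to\infty$.

**Row caches.** Let $g=\sqrt{MN}/k$. In one step, the expected number of requested nodes that were also requested in the preceding $g$ steps is at most $gk^2/N$.

For every other requested node, the row was either read since its previous request (or since the start), or was held for more than $g$ steps. The latter occurs at most $nM/g$ times in total. The traffic is therefore at least $k-gk^2/N-M/g=(1-2\sqrt\mu)k$.

**Upper bounds.** Lemma 3.1(b), with $H=V$ and $r=\lfloor M\rfloor$, gives $T^{\rm st}(M)\le1/\mu$.

With lookahead, we stagger the scans. Let $a=\lfloor2M/(d+1)\rfloor$. Every $a$ steps, scan the next column in cyclic order and compute that coordinate of the next $ad$ answers. One initial scan of the table supplies the words needed before each column's first turn.

At any time the columns hold at most $a,2a,\dots,da$ words, in some order. Their total is at most $Md$. The traffic tends to $N/(ad)=(1+o(1))\frac{d+1}{2d\mu}$. Since $d$ is arbitrary, $\limsup\mu T^*(M)\le1/2$.

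**Lower bounds.** Suppose that along a subsequence there are schemes with $T\le x/\mu$, for a constant $x>0$. Use the run of Section 4.1. Fix $\varepsilon>0$ and a positive integer $A$, and put $b=\lceil\varepsilon M\rceil$ and $L=Ab$.

Let $D_i$ be the largest multiple of $b$ in $[0,L]$ such that $i$ is unread through step $D_i$. The vector $D$ takes at most $(A+1)^N$ values.

The sum $w_i(s)=\sum_{j=1}^s\rho_{v_ji}$ has mean $sk/N$ and variance at most $sk/N$. Summing over the $A$ positive values of $D_i$ gives

$$\mathbb E\,|w_i(D_i)-D_ik/N|\le A\sqrt{Lk/N}=O(\sqrt{k\mu}).$$

Take the set $I$ from Lemma 4.3. Fresh steps contribute at most $kZ$ to $\sum_{i\notin I}w_i(D_i)$, and the lemma bounds the stale steps. Since $\sum_{i\in I}D_i\le2ZL$,

$$\frac kN\Big(\sum_i\mathbb ED_i-2ML\Big)-O\big(N\sqrt{k\mu}\big)\le kM+5\big(N\log_2(A+1)+M\big).$$

Let $u(s)$ be the expected fraction of nodes that are unread through step $s$. Dividing by $kM$ gives

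$$\frac bM\sum_{\ell=1}^Au(\ell b)\le1+o(1).\tag{4}$$

For any scheme, (2) gives $u(s)\ge(1-sx/M)_+$. Then (4) implies $\varepsilon\sum_{\ell\le A}(1-\ell\varepsilon x)_+\le1$. Letting $A\to\infty$ and then $\varepsilon\to0$ yields $x\ge1/2$.

For a static scheme, the read sets are i.i.d. given $X$ and $t$. Jensen's inequality gives $u(s)\ge(1-x/M)^s$. Then (4) implies $\varepsilon\sum_{\ell\le A}e^{-\ell\varepsilon x}\le1$, and the same limits yield $x\ge1$. ∎

### 5.2 Impact of Hotness

**Proposition 5.2.** *For every $k\ge2$, there are a cache size $M$ and two samplers satisfying Assumption 3.3, with expected request size $k$ and identical hotness at every node, such that $T^*(M)\le32/k$ for the first and $T^*(M)\ge1/1600$ for the second.*

*Proof.* Let $V$ be the disjoint union of $V_1$ and $V_2$, with $|V_1|=2k$ and $|V_2|=R\ge64k$. Put $M=R/16$. Both samplers use independent coins.

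The first sampler has two centers. With probability $1-1/k$ it samples $V_1$ at rate $1/2$. Otherwise it samples $V_2$ at rate $k/R$. Pin $V_1$, and apply Lemma 3.1 to the second center with $H=V_2$ and $r=\lfloor M/2\rfloor$. The traffic is at most $32/k$.

The second sampler has one center. It samples $V_1$ at rate $(1-1/k)/2$ and $V_2$ at rate $1/R$. Since $p-\sqrt{pm}/R\ge-m/(4R^2)$, the nodes of $V_2$ contribute at least $1-(\sum_ic_i+m/4)/R$ to (1). This is at least $1/2$ for every plan of size at most $8M$. Theorem 3.4 gives the claim. ∎

### 5.3 Removing Lookahead and Width

Lemma 3.1 uses either lookahead or a very large width. With neither, plain caching cannot be improved in the following setting.

**Theorem 5.3.** *Fix $k\ge2$ and $\mu\in[0,1]$. Consider regular instances with $\Delta\to\infty$ and $d=o(\log\Delta)$. Every static scheme whose read addresses depend only on the request has traffic $T\ge k(1-\mu)-o(1)$. Pinning any $\lfloor M\rfloor$ rows attains this value asymptotically.*

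*Proof.* Fix $\varepsilon\in(0,1)$, and put $\theta=\Delta^{-1/3}$ and $s=k(d+1)$. We may assume that no request reads more than $kd$ words, since it could read its own rows instead.

The *footprint* of a request consists of $Q$ and all nodes from which it reads a word. It has at most $s$ nodes. Let $\Pr_i$ denote probability conditional on $i\in Q$. For $i'\ne i$, we have $\Pr_i[i'\in Q]\le k/\Delta$.

**Charging words to nodes.** Let $A_i$ be the set of nodes that lie in the footprint with $\Pr_i$-probability at least $\theta$. Then $i\in A_i$ and $|A_i|\le s/\theta$. Call a node *popular* if it lies in more than $s/(\varepsilon\theta)$ of these sets. At most $\varepsilon N$ nodes are popular.

Let $\kappa_i$ count the words that a request reads from unpopular nodes of $A_i$, and let $\bar\kappa_i$ be its mean under $\Pr_i$.

At most $s^2/(\varepsilon\theta^2)$ nodes $i'\ne i$ have a set $A_{i'}$ that shares an unpopular node with $A_i$. Under $\Pr_i$, the request contains such an $i'$ with probability at most $\eta=ks^2/(\varepsilon\theta^2\Delta)=o(1)$. The members of $Q$ without such a conflict count disjoint sets of words. Therefore

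$$\sum_i\bar\kappa_i=\frac Nk\,\mathbb E\sum_{i\in Q}\kappa_i\le Nd\,(T/k+k\eta).$$

**Choosing one request per node.** Call a request *good for $i$* if $Q\cap A_i=\{i\}$ and $\kappa_i\le\bar\kappa_i+\varepsilon d$. Under $\Pr_i$, the first condition fails with probability at most $ks/(\theta\Delta)=o(1)$. By Markov's inequality, the second holds with probability at least $\varepsilon/(k+\varepsilon)$. Good requests thus have probability at least some constant $\beta>0$.

The *outer footprint* is the footprint minus $A_i$. Under $\Pr_i$, a random outer footprint meets a fixed one with probability at most $s\theta$. We can therefore greedily choose at least $\beta/(s\theta)$ good requests with disjoint outer footprints.

Form a pool $P$ by including each node independently with probability $\varepsilon$. The probability that none of these outer footprints lies in $P$ is at most $(1-\varepsilon^s)^{\beta/(s\theta)}$. This is $o(1)$ because $\varepsilon^s=\Delta^{-o(1)}$.

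Hence some pool has the following property: $|P|$, plus the number of nodes with no good request whose outer footprint lies in $P$, is at most $(\varepsilon+o(1))N$. Fix this pool, and fix one such request for every node that has one.

**Reconstructing the table.** Reveal the rows of the pool, of the popular nodes, and of the nodes with no chosen request. For each other node $i$, reveal the $\kappa_i$ words counted for its chosen request. This is a fixed set of at most $Nd(T/k+3\varepsilon+o(1))$ words.

With the cache, these words determine the answer to every chosen request. Since $Q\setminus\{i\}\subseteq P$, they also determine $x_i$. They therefore determine all of $X$, which forces $\mu+T/k+3\varepsilon+o(1)\ge1$. Let $\varepsilon\to0$. ∎

## 6 RELATED WORKS

PaGraph [13], GNNLab [19], Ginex [17] and F²CGT [14] decide which individual feature vectors to keep. Theorem 5.1 separates this whole class from the optimum. Keeping aggregation states in fast memory is an established idea, used for example by Taurus [16] for full-graph inference. What we add is a rule for allocating that memory under sampling, with a matching lower bound.

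Following Hong and Kung [10], Bender et al. [4] and Greiner and Jacob [8] determine the I/O complexity of sparse matrix products. Their bounds concern worst-case matrices and semiring programs. They allow writes and reordering, so their model and ours are incomparable.

The closest lower bounds are the time–space trade-offs of Borodin and Cook [5] and Abrahamson [1], extended to quantum algorithms in [2]. Lemma 4.1 uses their device of guessing the memory state. For matrix–vector products, that method relies on a rank condition at one time scale and gives bounds of the form $TM=\Omega(N)$. Chakraborty, Kamma and Larsen [6] prove related bounds for static data structures with dense queries. Ramkumar, Raviv and Tamo [18] trade redundancy for access using covering codes. To our knowledge, these works give neither a characterization for each sampled graph nor the constants of Theorem 5.1.

Lemma 3.1(b) adapts coded caching [15]. Coding computed values in this way appears in Li et al. [12]. The static case of Theorem 5.1 parallels the converse of Yu, Maddah-Ali and Avestimehr [20], except that our side information may depend on the request and on the data. The proof of Theorem 5.3 draws on cell sampling [11] and on the sunflower method of Gál and Miltersen [7].

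## 7 CONCLUSION

For i.i.d. neighbor sums served exactly and in order from a read-only table, and under Assumption 3.3, the convex program (1) determines the cache–traffic trade-off up to constant factors. On regular instances with $\mu\to0$ and $k\mu\to\infty$, a row cache such as that of F²CGT can be improved by a factor $(2+o(1))k\mu$, and by no more. The width at which static coding begins to help remains open, as does the trade-off for approximate sums.

## REFERENCES

[1] K. Abrahamson. 1991. Time-space tradeoffs for algebraic problems on general sequential machines. *JCSS* 43(2).

[2] P. Beame, N. Kornerup, and M. Whitmeyer. 2024. Quantum time-space tradeoffs for matrix problems. arXiv:2401.05321.

[3] L. A. Belady. 1966. A study of replacement algorithms for a virtual-storage computer. *IBM Systems Journal* 5(2).

[4] M. A. Bender, G. S. Brodal, R. Fagerberg, R. Jacob, and E. Vicari. 2010. Optimal sparse matrix dense vector multiplication in the I/O-model. *Theory of Computing Systems* 47(4).

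[5] A. Borodin and S. Cook. 1982. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.* 11(2).

[6] D. Chakraborty, L. Kamma, and K. G. Larsen. 2018. Tight cell probe bounds for succinct Boolean matrix-vector multiplication. In *STOC*.

[7] A. Gál and P. B. Miltersen. 2007. The cell probe complexity of succinct data structures. *Theoretical Computer Science* 379(3).

[8] G. Greiner and R. Jacob. 2010. The I/O complexity of sparse matrix dense matrix multiplication. In *LATIN*.

[9] W. Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *JASA* 58(301).

[10] J.-W. Hong and H. T. Kung. 1981. I/O complexity: The red-blue pebble game. In *STOC*.

[11] K. G. Larsen. 2012. Higher cell probe lower bounds for evaluating polynomials. In *FOCS*.

[12] S. Li, M. A. Maddah-Ali, Q. Yu, and A. S. Avestimehr. 2018. A fundamental tradeoff between computation and communication in distributed computing. *IEEE Trans. Inf. Theory* 64(1).

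[13] Z. Lin, C. Li, Y. Miao, Y. Liu, and Y. Xu. 2020. PaGraph: Scaling GNN training on large graphs via computation-aware caching. In *SoCC*.

[14] Y. Ma, P. Gong, T. Wu, J. Yi, C. Yang, C. Li, Q. Peng, G. Xie, Y. Bao, H. Liu, and Y. Xu. 2024. Eliminating data processing bottlenecks in GNN training over large graphs via two-level feature compression. *PVLDB* 17(11), 2854–2866.

[15] M. A. Maddah-Ali and U. Niesen. 2014. Fundamental limits of caching. *IEEE Trans. Inf. Theory* 60(5).

[16] P. Naman and Y. Simmhan. 2026. Taurus: Accelerating out-of-core graph neural network inference on billion-scale graphs. arXiv:2607.17374.

[17] Y. Park, S. Min, and J. W. Lee. 2022. Ginex: SSD-enabled billion-scale graph neural network training on a single machine via provably optimal in-memory caching. *PVLDB* 15(11), 2626–2639.

[18] V. Ramkumar, N. Raviv, and I. Tamo. 2023. Access-redundancy tradeoffs in quantized linear computations. arXiv:2305.06101.

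[19] J. Yang, D. Tang, X. Song, L. Wang, Q. Yin, R. Chen, W. Yu, and J. Zhou. 2022. GNNLab: A factored system for sample-based GNN training over GPUs. In *EuroSys*.

[20] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr. 2018. The exact rate-memory tradeoff for caching with uncoded prefetching. *IEEE Trans. Inf. Theory* 64(2).
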